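# ASSESSING THE ERROR OF A NESTED-SCRAMBLED NET AT ASYMPTOTICALLY NEGLIGIBLE COST: A SHARP SMOOTHNESS THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of randomized quasi-Monte Carlo is usually assessed by splitting the budget among independent randomizations, which sacrifices accuracy, and invoking a central limit theorem, which may fail. We determine when both can be avoided for nested uniform scrambling of the first $m$ points of a Sobol', Faure or Niederreiter sequence, in fixed dimension and with $m$ a power of the prime base. Suppose that the root-mean-square error is $m^{-\alpha+o(1)}$ with $\alpha>1/2$, and that the integrand has mixed Haar smoothness $\kappa\ge0$ in $L^p$ for some $p>2$. If $\alpha<\kappa+1-1/p$, then the distribution of the error, normal or not, can be simulated consistently with $o(m)$ evaluations. This gives a confidence interval with asymptotically exact coverage and the accuracy of the unsplit rule, at expected cost $m+o(m)$. If $\alpha\ge\kappa+1-1/p$, then no procedure of expected cost $O(m)$ gives, for all such integrands, an interval of a fixed asymptotic level above $1/2$ whose width is of the order of the root-mean-square error.

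## 1 INTRODUCTION

Many performance measures of stochastic models can be written as the integral $\mu$ of a function $h$ over the $s$-dimensional unit cube. An estimate of $\mu$ should come with a statement of its accuracy. For *Monte Carlo* (MC) this costs nothing, because the evaluations that produce the estimate also produce a *confidence interval* (CI).

*Randomized quasi-Monte Carlo* (RQMC) is typically more accurate. One randomization of $m$ points has a *root-mean-square error* (RMSE) $\sigma_m$ of roughly $m^{-\alpha_*}$, with $\alpha_*>1/2$. Its points are dependent, however, so the usual CI divides a budget of $n$ evaluations among $r$ independent randomizations. Under a pure power law, this multiplies the RMSE by $r^{\alpha_*-1/2}$. For $\alpha_*=3/2$ and $r=16$, the user pays for the error estimate with a 16-fold larger error.

Nakayama and Tuffin (2021, 2024) ask how fast $r$ must grow to secure a *central limit theorem* (CLT) and an *asymptotically valid CI* (AVCI), meaning one whose coverage converges to the nominal level. Their results apply to many randomizations. In the 2021 paper, the conditions stated in terms of the integrand never give an RMSE rate better than $n^{-1}$, and all the conditions require $r\to\infty$. For nested scrambling of nets with quality parameter $t=0$ and smooth integrands, the CLTs of Loh (2003) and Basu and Mukherjee (2017) allow a fixed $r\ge2$, which reduces the loss to a constant factor.

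Other approaches include quantile intervals from replicated linear scrambles, for a class of infinitely differentiable integrands (Pan 2025), and finite-sample intervals for integrands with known bounds (Jain et al. 2025). Within a single run, internal replication (Owen 1997a) measures the variability of smaller nets rather than that of the full one. Hickernell and Jiménez Rugama (2016) bound the error of one run under a cone condition on the Walsh coefficients. L'Ecuyer et al. (2023) compare replicated intervals empirically, and Owen (2025) surveys the conflict between attaining accuracy and estimating it.

We show that for nested scrambling of the standard digital sequences, this conflict disappears asymptotically on one side of an explicit threshold. Suppose that $\alpha_*>1/2$ exists and that $h$ has mixed Haar smoothness $\kappa\ge0$ in $L^p$ for some $p>2$. Every $h\in L^p$ has $\kappa=0$.

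- If $\alpha_*<\kappa+1-1/p$, one full scrambling and $o(m)$ further evaluations give an AVCI, a consistent estimate of $\sigma_m$, and a consistent estimate of the error distribution (Theorem 2). The procedure need not know $p$, $\kappa$ or $\alpha_*$. It uses no CLT, and the CLT is false for some of these integrands (Proposition 1).
- If $\alpha_*\ge\kappa+1-1/p$, no procedure with $O(m)$ expected evaluations gives intervals of level $\gamma>1/2$ and width of order $\sigma_m$ for every integrand in the class (Theorem 3).

The idea is that one nested scrambling already contains many independent ingredients, one for each thin slab of the cube. Perturbing a slab requires evaluating $h$ only on that slab. We perturb a vanishing fraction of the slabs and amplify the result, after a pilot run has found the few slabs that are too important to skip.

Several tools are borrowed. We use the Hoeffding decomposition (Efron and Stein 1981) and Lindeberg's replacement method for multilinear forms (Mossel et al. 2010). Products of random weights appear in bootstraps for crossed data (Owen and Eckles 2012), including settings with non-normal limits (Menzel 2021). Rescaling a small subsample is the principle behind subsampling (Politis and Romano 1994).

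Section 2 sets out the framework. Section 3 constructs the simulated error and bounds its distance from the true one, and Section 4 builds the CI. Section 5 shows that the threshold is sharp and treats specific classes of integrands. Section 6 concludes. All proofs are in the Appendix.

## 2 NOTATION AND FRAMEWORK

Fix $s\ge1$ and write $[s]=\{1,\dots,s\}$. Let $h\in L^2[0,1)^s$ have integral $\mu$. We write $\|\cdot\|_p$ for the $L^p$ norm of a function or a random variable, $\Rightarrow$ for convergence in distribution, and $\Phi$ for the standard normal distribution function. The letter $C$ denotes positive constants that do not depend on the sample size.

### 2.1 Scrambled Nets

Let $b$ be a prime. An *elementary box* is a product of intervals of the form $[cb^{-l},(c+1)b^{-l})$ with integers $l\ge0$ and $0\le c<b^l$. The first $m=b^\ell$ points of a $(t,s)$-sequence, $\ell\ge t$, put exactly $b^t$ points in every elementary box of volume $b^{t-\ell}$. All limits in $m$ are taken along powers of $b$.

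*Nested uniform scrambling* (Owen 1995) applies a uniform random permutation to each base-$b$ digit of each coordinate. There is an independent permutation for every coordinate and every string of preceding digits. Each scrambled point $U_i$ is uniform on the cube. We set

$$X(f)=\frac1m\sum_{i=1}^m f(U_i),\qquad \widehat\mu_m=X(h),\qquad \sigma_m^2=\mathrm{Var}[\widehat\mu_m].$$

Cost always means the number of evaluations of $h$.

### 2.2 Haar Components and Mixed Differences

Let $A_{j,l}$ average a function in its $j$th variable over the elementary intervals of length $b^{-l}$, and put $A_{j,-1}=0$. For $a\in\{0,1,2,\dots\}^s$, let $|a|=\sum_j a_j$ and $u(a)=\{j:a_j>0\}$. Define the orthogonal projections

$$Q_a=\prod_{j=1}^s(A_{j,a_j}-A_{j,a_j-1}),\qquad R_a=\prod_{j=1}^s(I-A_{j,a_j-1})=\sum_{a'\ge a}Q_{a'}.$$

Then $h=\sum_aQ_ah$ is the Haar decomposition, and $Q_ah=\big(\prod_jA_{j,a_j}\big)R_ah$. The *tail energy* is $T(l)=\sum_{|a|>l}\|Q_ah\|_2^2$.

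For points $x,y$ and $v\subseteq[s]$, let $x_v{:}y_{-v}$ take the coordinates in $v$ from $x$ and the others from $y$. Define the mixed difference

$$\Delta_vh(x,y)=\sum_{v'\subseteq v}(-1)^{|v\setminus v'|}\,h(x_{v'}{:}y_{-v'}).$$

Now take $x$ uniform. Obtain $y$ from $x$ by redrawing, for each $j\in u(a)$, the digits of coordinate $j$ from position $a_j$ onward. The random variable $D_a=\Delta_{u(a)}h(x,y)$ satisfies

$$\mathbb E[D_a\mid x]=R_ah(x),\qquad \|D_a\|_p\le2^s\|R_ah\|_p\quad(p\ge1).\tag{1}$$

The inequality holds because this mixed difference annihilates $h-R_ah$, and each point at which it evaluates $h$ is uniform.

### 2.3 Assumptions and Preliminary Results

**Assumption 1** The points come from a digital $(t,s)$-sequence over the field with $b$ elements. For every $\ell$, each elementary box of volume at most $b^{-\ell-t}$ contains at most one of the first $b^\ell$ points.

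Generalized Niederreiter sequences, which include those of Sobol' and Faure, satisfy Assumption 1 with $t=\sum_j(e_j-1)$, where the $e_j$ are the degrees of the base polynomials. Indeed, every elementary box with sides $b^{-e_jk_j}$ contains exactly one of the first $b^{\sum_je_jk_j}$ points (Tezuka 2013, Theorem 1). An elementary box of volume at most $b^{-\ell-t}$ lies in such a box with $\sum_je_jk_j\ge\ell$.

The next assumption is the rate assumption of Nakayama and Tuffin (2021, Section 5), imposed only along powers of $b$.

**Assumption 2** The limit $\alpha_*=-\lim_{m\to\infty}\ln\sigma_m/\ln m$ exists, and $1/2<\alpha_*<\infty$.

We add one of two conditions on the integrand. The first is the main one.

**Assumption 3.A** There are $p\in(2,\infty]$ and $\kappa\ge0$ with $\alpha_*<\kappa+1-1/p$ such that

$$\|Q_ah\|_p\le Cb^{-\kappa|a|}\quad\text{for all }a.\tag{2}$$

We call (2) *mixed Haar smoothness $\kappa$ in $L^p$*. It expresses membership in a Haar wavelet space of the kind reviewed by Ye et al. (2026, Section 2.3).

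Assumption 3.A adds little to Assumption 2. Since $Q_ah$ is constant on boxes of volume $b^{-|a|}$, we have $\|Q_ah\|_p\le b^{(1/2-1/p)|a|}\|Q_ah\|_2$. By Lemma 1 below, Assumption 2 therefore already gives (2) with every exponent smaller than $\alpha_*-1+1/p$. Assumption 3.A asks for some strictly larger exponent.

The second condition covers a borderline case that arises with Gaussian inputs. It uses the boundary growth condition of Owen (2006). Let $d(z)=\min(z,1-z)$, and let $\partial^u$ differentiate once in each variable in $u$.

**Assumption 3.B** We have $\alpha_*=1$. For all $u\subseteq[s]$, $\partial^uh$ is continuous on $(0,1)^s$, and for every $\beta>0$,

$$|\partial^uh(x)|\le C_\beta\prod_{j\in u}d(x_j)^{-1-\beta}\prod_{j\notin u}d(x_j)^{-\beta}.$$

Our first lemma collects consequences of Owen's (1997a) variance formula. The second is a Rosenthal-type inequality for one Haar component.

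**Lemma 1** Under Assumption 1, $\mathrm{Var}[X(f)]=m^{-1}\sum_{a\ne0}\Gamma_a\|Q_af\|_2^2$ for $f\in L^2$. Here $\Gamma_a=0$ if $|a|\le\ell-t$, $\Gamma_a=1$ if $|a|\ge\ell+t+s$, and every nonzero $\Gamma_a$ lies in $[b^{-t-s},b^{t+s}]$. Consequently

$$T(\ell+t+s)\le m\sigma_m^2\le b^{t+s}\,T(\ell-t),\tag{3}$$

and the limit in Assumption 2 exists and equals $\alpha_*$ if and only if

$$T(l)=b^{-(2\alpha_*-1)l+o(l)}.\tag{4}$$

**Lemma 2** Under Assumption 1, let $2\le p\le3$, $|a|>\ell-t$ and $f=Q_af$. Then, with $C$ depending only on $b$, $s$ and $t$,

$$\|X(f)\|_p\le C\big(m^{-1/2}\|f\|_2+m^{-1+1/p}\|f\|_p\big).$$

## 3 GENERAL CONDITIONS FOR SIMULATING THE ERROR

Put $k=\lfloor(\ell-t)/s\rfloor$ and $K=b^k$, so that $K$ is of order $m^{1/s}$. For $j\in[s]$ and $0\le c<K$, the *slab* $(j,c)$ is the set $\{x:c/K\le x_j<(c+1)/K\}$, with indicator $1_{j,c}$. Each slab holds $m/K$ points.

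Let $\tau$ denote the permutations acting on the first $k$ digits of all coordinates. Let $\omega_{j,c}$ denote those acting on the later digits of coordinate $j$ of the points that $\tau$ sends to slab $(j,c)$. Given $\tau$, the $sK$ variables $\omega_{j,c}$ are independent. Averaging $\widehat\mu_m$ over $\omega_{j,c}$ alone removes from it the quantity

$$Z_{j,c}=X\big(1_{j,c}(I-A_{j,k})h\big),\tag{5}$$

which measures the influence of that slab.

Fix a set $\mathcal P$ of *protected* slabs, a probability $q\in(0,1]$ and an integer $M\ge1$. One *simulated error* $S$ is generated as follows.

1. Give each protected slab the weight $w_{j,c}=1$. Independently give each other slab the weight $q^{-1/2}$ with probability $q$, and the weight $0$ otherwise.
2. Draw $\tau$, and complete it in $M+1$ conditionally independent ways to scramblings $(U_i),(U_i^1),\dots,(U_i^M)$. Let $w_j(i)$ be the weight of the slab in direction $j$ that contains point $i$. It is the same for all the completions.
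3. Return

$$S=\frac1M\sum_{\rho=1}^MY_\rho,\qquad Y_\rho=\frac1m\sum_{i=1}^m\ \sum_{\emptyset\ne v\subseteq[s]}\Big(\prod_{j\in v}w_j(i)\Big)\Delta_vh(U_i,U_i^\rho).\tag{6}$$

A point whose $s$ weights all vanish needs no evaluation. Any other point needs at most $2^s$ evaluations for each $\rho$. The expected cost of $S$ is therefore at most

$$2^sMm\,(|\mathcal P|/K+sq).\tag{7}$$

**Theorem 1** Suppose that Assumption 1 holds and $\sigma_m>0$. Then $\mathbb E[S]=0$ and $\sigma_m^2\le\mathbb E[S^2]\le(1+9^s/M)\sigma_m^2$. For $2<p\le3$, let

$$\Lambda=\sigma_m^{-p}\sum_{(j,c)\notin\mathcal P}\mathbb E|Z_{j,c}|^p.\tag{8}$$

Then every $\varphi:\mathbb R\to\mathbb R$ with three bounded derivatives satisfies

$$\Big|\mathbb E\,\varphi\Big(\frac S{\sigma_m}\Big)-\mathbb E\,\varphi\Big(\frac{\widehat\mu_m-\mu}{\sigma_m}\Big)\Big|\le\frac{3^s\|\varphi'\|_\infty}{\sqrt M}+8^s\max\big(\|\varphi''\|_\infty,\|\varphi'''\|_\infty\big)\,q^{-3s/2}\Lambda.\tag{9}$$

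The quantity $\Lambda$ plays the part of the Lyapounov ratio in Nakayama and Tuffin (2021, Theorem 1), with the slabs of one randomization in place of independent randomizations. A small $\Lambda$ does not make the error normal, because slabs in different directions interact. The mixed differences in (6) reproduce those interactions. Nothing is required of the protected slabs.

## 4 ASYMPTOTICALLY VALID CONFIDENCE INTERVAL

To apply Theorem 1, we must find a small set $\mathcal P$ that makes $\Lambda$ small. Fix a confidence level $\gamma\in(0,1)$. The procedure has one integer parameter $B=B_m\to\infty$, which determines

$$M=B^4,\qquad q=B^{-6},\qquad N=\lceil m/(B\ell^s)\rceil.$$

Also let $L=\lceil\sqrt K\rceil$ and $\mathcal A_j=\{a:|a|=\ell-t+1,\ a_j>k\}$. Each of the following steps uses fresh randomness.

1. **Pilot.** For each direction $j$, make $N$ independent probes. A probe draws a uniform point $x$ and, from this $x$, computes $V=\sum_{a\in\mathcal A_j}D_a^2$. Let $\widehat e_{j,c}$ be the average of $V1_{j,c}(x)$ over the probes. In each direction, protect the $L$ slabs with the largest $\widehat e_{j,c}$, together with the first $L$ and the last $L$ slabs.
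2. **Scale.** Generate $B$ simulated errors, and let $\widehat\sigma_m^2$ be their mean square.
3. **Distribution.** Generate $B$ more simulated errors $S_1,\dots,S_B$ and independent standard normals $\zeta_0,\dots,\zeta_B$. Put $\widetilde S_i=S_i+\widehat\sigma_m\zeta_i/B$, with order statistics $\widetilde S_{(1)}\le\dots\le\widetilde S_{(B)}$.
4. **Estimate.** Compute $\widehat\mu_m$ from one full scrambling, and put $\widetilde\mu_m=\widehat\mu_m+\widehat\sigma_m\zeta_0/B$. With $i_\gamma=\lfloor(B+1)(1-\gamma)/2\rfloor$, report

$$I_{m,\gamma}=\big[\widetilde\mu_m-\widetilde S_{(B+1-i_\gamma)},\ \widetilde\mu_m-\widetilde S_{(i_\gamma)}\big].\tag{10}$$

The normal terms are asymptotically negligible compared with $\sigma_m$. They serve only to break ties, in case the error distribution has atoms.

**Theorem 2** Suppose that Assumptions 1, 2 and 3.A hold. There is a $\delta>0$, depending only on $s$, $p$, $\kappa$ and $\alpha_*$, with the following property. If $B$ grows faster than every power of $\ln m$, and $B\le m^\delta$ for all large $m$, then as $m\to\infty$:

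(a) the expected total cost is $m\,(1+O(1/B))$;

(b) $P(\mu\in I_{m,\gamma})=\gamma+O(1/B)$;

(c) $\widehat\sigma_m/\sigma_m\Rightarrow1$;

(d) the Lévy distance between the empirical distribution of $\widetilde S_1/\sigma_m,\dots,\widetilde S_B/\sigma_m$ and the distribution of $(\widehat\mu_m-\mu)/\sigma_m$ tends to $0$ in probability. In particular, $I_{m,\gamma}$ has width $O_P(\sigma_m)$.

If Assumption 3.B replaces Assumption 3.A, the same conclusions hold for $B=\lfloor m^\delta\rfloor$, with $\delta>0$ depending only on $s$.

The single choice $B=\lceil\exp\sqrt{\ln m}\,\rceil$ works for every integrand satisfying Assumptions 2 and 3.A. The choice $B=\lfloor m^\delta\rfloor$ gives an overhead of $O(m^{1-\delta})$ evaluations and a coverage error of $O(m^{-\delta})$.

Part (d) shows that not even a constant factor is lost. Suppose that the standardized error converges, along some subsequence, to a law whose $(1\pm\gamma)/2$ quantiles are unique. Along that subsequence, the endpoints of (10) are within $o_P(\sigma_m)$ of those one would use if the exact distribution of $\widehat\mu_m-\mu$ were known. When a CLT does hold for $\widehat\mu_m$, part (c) also validates the interval $\widehat\mu_m\pm\Phi^{-1}((1+\gamma)/2)\,\widehat\sigma_m$.

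## 5 ANALYSIS OF THE THRESHOLD $\alpha_*=\kappa+1-1/p$ (ASSUMPTION 3.A)

Fix a sequence satisfying Assumption 1. For $p\in(2,\infty]$, $\kappa\ge0$ and $\alpha>1/2$, let $\mathcal H(p,\kappa,\alpha)$ be the set of $h\in L^p$ that satisfy (2), and also Assumption 2 with $\alpha_*=\alpha$. A *procedure* is any randomized algorithm that, given $m$, evaluates $h$ at adaptively chosen points and returns an interval $I_m$. It need not use nets, and it may know $p$, $\kappa$ and $\alpha$.

**Theorem 3** Let $1/2<\gamma<1$. The following are equivalent.

(i) $\alpha<\kappa+1-1/p$.

(ii) Some procedure has, for every $h\in\mathcal H(p,\kappa,\alpha)$, expected cost $m+o(m)$, width $O_P(\sigma_m)$, and $P(\mu\in I_m)\to\gamma$.

(iii) Some procedure has, for every $h\in\mathcal H(p,\kappa,\alpha)$, expected cost $O(m)$, width $O_P(\sigma_m)$, and $\liminf_mP(\mu\in I_m)\ge\gamma$.

On each of these classes, then, error assessment at the accuracy of the net is either asymptotically free or impossible within any constant multiple of the budget. No uniformity in $h$ is demanded in (iii), so the impossibility is witnessed by a single fixed integrand. Its proof hides mass on rarely sampled sets, as do Bahadur and Savage (1956), at infinitely many scales.

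### 5.1 Corollaries of Theorem 2

Assumption 1 is in force throughout this subsection. We begin with the boundedness and moment conditions used by Nakayama and Tuffin (2021).

**Corollary 1** Suppose that Assumption 2 holds. If $h\in L^p$ for some $p>2$ and $\alpha_*<1-1/p$, or if $h$ is bounded and $\alpha_*<1$, then Assumption 3.A holds and Theorem 2 applies.

By Theorem 3 with $\kappa=0$, neither bound on $\alpha_*$ can be relaxed. The next three corollaries need no assumption on $\sigma_m$.

**Corollary 2** Suppose that $h$ is not constant and that $\partial^uh$ is continuous on $[0,1]^s$ for every $u\subseteq[s]$. Then Assumptions 2 and 3.A hold with $\alpha_*=3/2$, and Theorem 2 applies.

**Corollary 3** Let $s\ge2$ and $h=f_0+f_1\cdot1\{g<0\}$. Suppose that $f_0$ and $f_1$ are Lipschitz, that $g$ is continuously differentiable near $[0,1]^s$, and that $\nabla g\ne0$ wherever $g=0$. Suppose also that, at some zero of $g$ in $(0,1)^s$, $f_1$ and all first partial derivatives of $g$ are nonzero. Then Assumptions 2 and 3.A hold with $\alpha_*=1/2+1/(2s)$, and Theorem 2 applies.

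**Corollary 4** Let $h(x)=\exp\big(\sum_j\lambda_j\Phi^{-1}(x_j)\big)$, with the $\lambda_j$ not all zero. Then Assumptions 2 and 3.B hold, and Theorem 2 applies.

Upper bounds on $\sigma_m$ with these exponents are familiar; see Owen (1997b) for smooth integrands and He and Wang (2015) for indicators. The content of the corollaries is the interval.

### 5.2 Comparisons with Intervals Based on a CLT

For a two-dimensional jump as in Corollary 3, the AVCI conditions of Nakayama and Tuffin (2021, Corollary 6) allow RMSE exponents up to $9/16$ in the total budget, whereas (10) attains $3/4$. For smooth integrands, their Corollary 5 allows $5/6$, whereas (10) attains $3/2$. When $t=0$, Loh's CLT with a fixed $r$ also gives the exponent $3/2$ for the smooth integrands it covers, but with an RMSE about $r$ times larger. The results of Nakayama and Tuffin apply to many randomizations, while ours concern only nested scrambling.

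A consistent variance estimate and a normal quantile could not replace Theorem 2, as the next example shows. Let $\phi_i(z)$ be $1$ or $-1$ according as the $i$th binary digit of $z$ is $0$ or $1$.

**Proposition 1** Take the two-dimensional Sobol' sequence, any $\kappa>0$, and $h(x)=\sum_{i\ge1}4^{-\kappa i}\phi_i(x_1)\phi_i(x_2)$. Then $h$ is bounded and satisfies Assumptions 2 and 3.A with $\alpha_*=\kappa+1/2$. Along odd $\ell$, no subsequence of $(\widehat\mu_m-\mu)/\sigma_m$ has a normal limit.

For large $\kappa$, the proof shows that these limits are close to a product of two independent standard normals. A nominal 99% normal interval then has coverage of about 97%, even if it uses the exact $\sigma_m$. The coverage of (10) still converges to its nominal level.

## 6 CONCLUDING REMARKS

For nested scrambling of the standard digital sequences, the tradeoff between the number of points and the number of randomizations vanishes asymptotically when $1/2<\alpha_*<\kappa+1-1/p$. On the classes $\mathcal H(p,\kappa,\alpha)$, this condition cannot be weakened. Steps 1–3 of the procedure do not use the full scrambling, so the error distribution can be learned before the main run is paid for.

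The results are asymptotic in $m$ for fixed $s$. We have not optimized the constants or the powers of $B$, and the stated parameters are not meant for moderate $m$. Finding an efficient finite-sample version remains open. We also do not treat linear scrambles or random shifts, which lack independent slabs. Finally, Assumption 3.B shows that useful subclasses on the threshold can be handled when the influential slabs are known. Axis-parallel jumps at unknown positions are a natural next case.

## A PROOFS

### A.1 Proofs of Lemmas 1 and 2

Call an elementary box an *$a$-box* if its $j$th side is $b^{-(a_j-1)}$ for $j\in u(a)$ and $1$ otherwise. Its volume is at most $b^{s-|a|}$. So an $a$-box contains at most $b^{t+s}$ points when $|a|>\ell-t$. By Assumption 1, it contains at most one point when $|a|\ge\ell+t+s$.

*Proof of Lemma 1.* For a scrambled digital net, the variance formula holds with

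$$\Gamma_a=\frac{m\,N_a}{\prod_{j\in u(a)}(b-1)b^{a_j-1}},$$

where the integer $N_a$ counts the elements of the dual net whose $j$th component has exactly $a_j$ digits for every $j$ (Owen 1997a; Dick and Pillichshammer 2010, Chapter 13). Hence $\Gamma_a>0$ implies $\Gamma_a\ge b^{\ell-|a|}$.

If $0<|a|\le\ell-t$, the net integrates $Q_af$ exactly, so $\Gamma_a=0$. Otherwise, consider two points in different $a$-boxes. For some $j\in u(a)$, their $a_j$th digits in coordinate $j$ are scrambled by independent permutations, so their values of $Q_af$ are uncorrelated. The point counts above then give $\Gamma_a\le b^{t+s}$, and $\Gamma_a=1$ for $|a|\ge\ell+t+s$. The remaining claims follow. ∎

*Proof of Lemma 2.* Condition on the permutations of the digits before position $a_j$, for each $j\in u(a)$. Then $mX(f)=\sum_JG_J$, where $J=\prod_jJ_j$ runs over the $a$-boxes and $G_J=\sum_{U_i\in J}f(U_i)$. The variable $G_J$ depends on one permutation for each side $J_j$, $j\in u(a)$. It has mean zero in each of these permutations separately.

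We symmetrize in one coordinate at a time, using independent random signs $\epsilon_{j,J_j}$. We then apply Khintchine's and Minkowski's inequalities in one coordinate at a time. This gives

$$\Big\|\sum_JG_J\Big\|_p\le2^s\Big\|\sum_JG_J\prod_{j\in u(a)}\epsilon_{j,J_j}\Big\|_p\le C\Big\|\sum_JG_J^2\Big\|_{p/2}^{1/2}.$$

Since $G_J^2\le b^{t+s}\sum_{U_i\in J}f(U_i)^2$, we obtain $\|X(f)\|_p^2\le Cm^{-1}\|X(f^2)\|_{p/2}$.

The linear map $g\mapsto X(g)-\int g$ has norm at most $2$ on $L^1$. By Lemma 1, it has norm at most $Cm^{-1/2}$ on $L^2$. As in Owen and Rudolf (2021), the Riesz–Thorin theorem bounds its norm on $L^{p/2}$ by $Cm^{-1+2/p}$. Thus $\|X(f^2)\|_{p/2}\le\|f\|_2^2+Cm^{-1+2/p}\|f\|_p^2$, and the lemma follows. ∎

### A.2 Proof of Theorem 1

**Decomposition.** For $v\subseteq[s]$ and slab indices $c_v=(c_j)_{j\in v}$, put

$$h_v=\prod_{j\in v}(I-A_{j,k})\prod_{j\notin v}A_{j,k}\,h,\qquad H_{v,c_v}=X\Big(h_v\prod_{j\in v}1_{j,c_j}\Big).$$

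Because $sk\le\ell-t$, we have $X(h_\emptyset)=\mu$. Hence $\widehat\mu_m-\mu=\sum_{v\ne\emptyset}\sum_{c_v}H_{v,c_v}$.

Given $\tau$, the term $H_{v,c_v}$ depends only on $(\omega_{j,c_j})_{j\in v}$, and it has mean zero in each of these variables separately. The terms are therefore orthogonal. The sum of those involving slab $(j,c)$ is $Z_{j,c}$.

Given $\tau$, each $U_i^\rho$ is uniform on the elementary cube of side $1/K$ that contains $U_i$. Averaging $\Delta_vh(U_i,U_i^\rho)$ over $U_i^\rho$ gives $h_v(U_i)$. Let $\omega$ be the completion defining $(U_i)$. Then, given $(\tau,\omega,w)$, the $Y_\rho$ are independent and identically distributed with mean

$$W=\sum_{v\ne\emptyset}\sum_{c_v}\Big(\prod_{j\in v}w_{j,c_j}\Big)H_{v,c_v}.$$

Since $\mathbb E[w_{j,c}^2]=1$, we have $\mathbb E[W]=0$ and $\mathbb E[W^2]=\sigma_m^2$.

**From $S$ to $W$.** For $x$ and $y$ in the same cube, $\Delta_vh_u(x,y)=0$ unless $v\subseteq u$. Let $\omega^1$ be the completion defining $(U_i^1)$. Then

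$$Y_1=\sum_{u\ne\emptyset}\sum_{c_u}\Big[\sum_{\emptyset\ne v\subseteq u}\Big(\prod_{j\in v}w_{j,c_j}\Big)\Delta_vH_{u,c_u}(\omega,\omega^1)\Big],$$

where $\Delta_v$ now switches the arguments of $H_{u,c_u}$ between $\omega$ and $\omega^1$.

Given $(\tau,w)$, a bracket depends only on the pairs $(\omega_{j,c_j},\omega^1_{j,c_j})$, $j\in u$, and has mean zero in each pair. So the brackets are orthogonal. Each has $L^2$ norm at most $\sum_{v\subseteq u}2^{|v|}\|H_{u,c_u}\|_2\le3^s\|H_{u,c_u}\|_2$. Thus $\mathbb E[Y_1^2]\le9^s\sigma_m^2$, and

$$\mathbb E[S^2]-\sigma_m^2=\mathbb E[(S-W)^2]\le9^s\sigma_m^2/M.$$

This proves the moment claims and accounts for the first term in (9).

**From $W$ to the error.** With all weights equal to $1$, $W$ equals $\widehat\mu_m-\mu$. We replace the unprotected weights by their random values one at a time. At the step for slab $(j,c)$, we compare $W'+Z'$ with $W'+w_{j,c}Z'$. Here $W'$ does not involve $\omega_{j,c}$, the variable $Z'$ has mean zero in $\omega_{j,c}$, and $w_{j,c}$ is independent of $(W',Z')$.

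Expand $\varphi$ to second order about $W'/\sigma_m$. Both first-order terms have mean zero, and the two second-order terms have equal means. For $2<p\le3$, the Taylor remainder at increment $z$ is at most $\varphi_*|z|^p$, where $\varphi_*=\max(\|\varphi''\|_\infty,\|\varphi'''\|_\infty)$. The step therefore changes the expectation by at most

$$\varphi_*\,(1+q^{1-p/2})\,\sigma_m^{-p}\,\mathbb E|Z'|^p.\tag{11}$$

It remains to compare $Z'$ with $Z_{j,c}$, which is $Z'$ with all weights reset to $1$. Fix the weights and a direction $j'\ne j$. Condition on $\tau$ and on the $\omega$'s of all directions other than $j'$. Then $Z'=\xi+\sum_{c'}w_{j',c'}\xi_{c'}$, where $\xi$ is constant and the $\xi_{c'}$ are independent with mean zero.

Any subsum of $\xi+\sum_{c'}\xi_{c'}$ is a conditional expectation of the full sum, or a difference of two such. Its $L^p$ norm is therefore at most twice that of the full sum. Moreover, $q^{1/2}Z'$ is a convex combination of subsums. So $\|Z'\|_p$ is at most $2q^{-1/2}$ times the norm obtained by resetting the weights of direction $j'$ to $1$.

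Repeating this for each $j'\ne j$ gives $\|Z'\|_p\le(2q^{-1/2})^{s-1}\|Z_{j,c}\|_p$. We insert this into (11) and sum over the unprotected slabs. Since $2q^{1-p/2}(2q^{-1/2})^{p(s-1)}\le8^sq^{-3s/2}$, we obtain the second term in (9). ∎

### A.3 Proof of Theorem 2

If $a_j>k$, multiplication by $1_{j,c}$ commutes with $Q_a$ and with $R_a$. By (5), $Z_{j,c}=\sum_aX(1_{j,c}Q_ah)$, where the sum runs over the $a$ with $a_j>k$ and $|a|>\ell-t$. Also, $X(Q_ah)=0$ almost surely when $a\neq0$ and $\Gamma_a=0$. For $2<p\le3$, Lemma 2 and Minkowski's inequality give

$$\|\widehat\mu_m-\mu\|_p\le C\sum_{a:\Gamma_a>0}\big(m^{-1/2}\|Q_ah\|_2+m^{-1+1/p}\|Q_ah\|_p\big)\tag{12}$$

and

$$\Big({\sum_c}'\|Z_{j,c}\|_p^p\Big)^{1/p}\le C\sum_{\substack{a_j>k\\|a|>\ell-t}}\Big[m^{-1/2}\Big({\sum_c}'\|1_{j,c}Q_ah\|_2^p\Big)^{1/p}+m^{-1+1/p}\Big({\sum_c}'\|1_{j,c}Q_ah\|_p^p\Big)^{1/p}\Big].\tag{13}$$

Here $\sum'$ runs over the unprotected slabs in direction $j$. The norms are computed with $\mathcal P$ fixed, so $\Lambda$ is a function of the pilot.

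Steps 1–4 find $p\in(2,3]$ and $\varepsilon\in(0,1/(4s)]$ such that, with $\delta=\varepsilon/(9s+4)$ and $B$ as in the theorem,

$$\mathbb E[\Lambda]\le m^{-\varepsilon}\ \text{ for large }m,\qquad\|\widehat\mu_m-\mu\|_p\le B^{o(1)}\sigma_m.\tag{14}$$

Steps 5–7 deduce the theorem from (14).

**Step 1: a reduction under Assumption 3.A.** Let $(p_0,\kappa_0)$ be the given pair, and put $\eta_0=\kappa_0+1-1/p_0-\alpha_*>0$. By (4), $\|Q_ah\|_2\le C_\beta b^{-(\alpha_*-1/2-\beta)|a|}$ for every $\beta>0$. For $0<\lambda<1$, Hölder's inequality then gives (2) with

$$\frac1p=\frac\lambda{p_0}+\frac{1-\lambda}2,\qquad\kappa=\lambda\kappa_0+(1-\lambda)\big(\alpha_*-\tfrac12-\beta\big).$$

For this pair, $\eta\equiv\kappa+1-1/p-\alpha_*$ equals $\lambda\eta_0-(1-\lambda)\beta$. Taking $\lambda$ and then $\beta$ small, we may assume that $2<p\le3$, $\kappa>0$ and $\eta>0$. Summing (2) now gives $\|R_ah\|_p\le Cb^{-\kappa|a|}$.

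Write $\theta=m\sigma_m^2$. From (2), (4) and $\alpha_*>1/2$,

$$T(\ell-t)=m^{o(1)}\theta,\qquad\sum_{|a|>\ell-t}\|Q_ah\|_2^{2/p}\le m^{o(1)}\theta^{1/p},\qquad m^{-1+1/p}\sum_{|a|>\ell-t}\|Q_ah\|_p\le m^{-\eta+o(1)}\sigma_m.\tag{15}$$

We take $\varepsilon=\frac12(p/2-1)\min\{1/(2s),\eta\}$. In particular, $B\le m^\eta$ for large $m$.

**Step 2: the $p$th moment.** In (12), there are at most $C\ell^s$ indices with $|a|\le2\ell$. For each of them, $m^{-1/2}\|Q_ah\|_2\le C\sigma_m$, because $\Gamma_a\ge b^{-t-s}$. By (4), the sum of $m^{-1/2}\|Q_ah\|_2$ over $|a|>2\ell$ is at most $m^{1/2-2\alpha_*+o(1)}=o(\sigma_m)$. The $L^p$ terms sum to $o(\sigma_m)$ by (15). Hence $\|\widehat\mu_m-\mu\|_p\le C\ell^s\sigma_m$. This gives the second part of (14), since $B$ outgrows every power of $\ell$.

**Step 3: the pilot.** Let $e_{j,c}=\sum_{a\in\mathcal A_j}\|1_{j,c}R_ah\|_2^2$, and let $e_*$ be the largest $e_{j,c}$ among the unprotected slabs. Every $a'$ with $a'_j>k$ and $|a'|>\ell-t$ satisfies $a'\ge a$ for some $a\in\mathcal A_j$. Hence $\|1_{j,c}Q_{a'}h\|_2^2\le e_{j,c}$, and so

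$${\sum_c}'\|1_{j,c}Q_{a'}h\|_2^p\le e_*^{p/2-1}\|Q_{a'}h\|_2^2.$$

Combining this with (13) and (15) gives

$$\Lambda\le m^{o(1)}\big[(e_*/\theta)^{p/2-1}+m^{-p\eta}\big],\tag{16}$$

where the $o(1)$ is deterministic.

We next bound $\mathbb E[e_*]$. By (1) and Jensen's inequality, $\mathbb E[\widehat e_{j,c}]\ge e_{j,c}$. Also by (1),

$$\mathbb E[V]\le C\ell^s\,T(\ell-t),\qquad\|V\|_{p/2}\le C\ell^sm^{-2\kappa}.$$

Independent centered variables $\xi_i$ satisfy $\mathbb E|\sum_i\xi_i|^{p/2}\le2\sum_i\mathbb E|\xi_i|^{p/2}$, because $1\le p/2\le2$ (von Bahr and Esseen 1965). The slabs in one direction are disjoint, so

$$\sum_c\mathbb E\big|\widehat e_{j,c}-\mathbb E[\widehat e_{j,c}]\big|^{p/2}\le CN^{1-p/2}\,\mathbb E[V^{p/2}].$$

Since $2/p-1-2\kappa=1-2\alpha_*-2\eta$, it follows that

$$\mathbb E\max_c\big|\widehat e_{j,c}-\mathbb E[\widehat e_{j,c}]\big|\le CN^{2/p-1}\|V\|_{p/2}\le Bm^{-2\eta+o(1)}\theta.$$

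An unprotected slab has $\widehat e_{j,c}\le L^{-1}\sum_{c'}\widehat e_{j,c'}$, and this bound has mean $\mathbb E[V]/L$. Therefore

$$\mathbb E[e_*]\le m^{o(1)}\big(m^{-1/(2s)}+m^{-\eta}\big)\theta.$$

Jensen's inequality and (16) give $\mathbb E[\Lambda]\le m^{-2\varepsilon+o(1)}$. This proves (14) under Assumption 3.A.

**Step 4: Assumption 3.B.** Take $p=3$ and $0<\beta<1/3$. In (1), write the mixed difference as an integral of $\partial^{u(a)}h$. Let $z'$ be uniform on the elementary interval of length $\lambda$ that contains $z$. Treating the cases $d(z)\ge2\lambda$ and $d(z)<2\lambda$ separately shows that

$$\mathbb E\Big|\int_{z'}^zd(y)^{-1-\beta}\,\mathrm dy\Big|\le C\psi_\lambda(z),\qquad\psi_\lambda(z)\equiv d(z)^{-\beta}\min\{1,\lambda/d(z)\}.$$

With $\lambda_j=b^{-(a_j-1)}$, we obtain

$$|R_ah(x)|\le C\prod_{j\in u(a)}\psi_{\lambda_j}(x_j)\prod_{j\notin u(a)}d(x_j)^{-\beta}.$$

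For $p'\in\{2,3\}$, direct integration gives $\|\psi_\lambda\|_{p'}\le C\lambda^{1/p'-\beta}$. If $\lambda\le1/K$, restricting $\psi_\lambda$ to $\{d\ge K^{-1/2}\}$ improves this bound by a factor $K^{-1/4}$. The unprotected slabs lie in that region. Since $Q_ah$ is an average of $R_ah$,

$$\|Q_ah\|_{p'}\le Cb^{-(1/p'-\beta)|a|},\qquad\Big\|{\sum_c}'1_{j,c}Q_ah\Big\|_{p'}\le CK^{-1/4}b^{-(1/p'-\beta)|a|}\quad\text{if }a_j>k.\tag{17}$$

Now $\beta$ is arbitrarily small and $\sigma_m=m^{-1+o(1)}$, so (12) gives $\|\widehat\mu_m-\mu\|_3\le m^{o(1)}\sigma_m$. In the first inner sum of (13), we bound the $\ell^3$ norm by the $\ell^2$ norm, and get $\Lambda\le K^{-3/4}m^{o(1)}$. Thus (14) holds with $\varepsilon=1/(4s)$ and $B=\lfloor m^\delta\rfloor$.

**Step 5: cost.** The pilot costs $O(N\ell^{s-1})=O(m/B)$. By (7) and $|\mathcal P|\le3sL$, the $2B$ simulated errors have expected cost $O\big(m(B^5K^{-1/2}+B^{-1})\big)$. This is $O(m/B)$ because $6\delta\le1/(2s)$. Part (a) follows.

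**Step 6: scale.** We have $q^{-3s/2}=B^{9s}$ and $B^{9s+4}\le m^\varepsilon$. So (14) gives

$$\mathbb E\big[q^{-3s/2}\Lambda\big]\le B^{-4}.\tag{18}$$

The event $\mathcal G=\{q^{-3s/2}\Lambda\le B^{-3}\}$ therefore has probability at least $1-1/B$.

Fix a smooth, compactly supported $\varphi_0$ with $0\le\varphi_0(z)\le\min(z^2,4)$, and $\varphi_0(z)=z^2$ for $|z|\le1$. Put $y=B^{1/8}$ and $\varphi(z)=y^2\varphi_0(z/y)$. By (14),

$$\mathbb E\,\varphi\big((\widehat\mu_m-\mu)/\sigma_m\big)\ge1-y^{2-p}\sigma_m^{-p}\|\widehat\mu_m-\mu\|_p^p=1-o(1).$$

Also $\|\varphi'\|_\infty\le Cy$, while $\varphi''$ and $\varphi'''$ are uniformly bounded. Theorem 1 gives, uniformly on $\mathcal G$,

$$1-o(1)\le\mathbb E[\varphi(S/\sigma_m)\mid\mathcal P]\le\mathbb E[S^2/\sigma_m^2\mid\mathcal P]\le1+o(1).$$

Let $\bar\varphi$ be the average of $\varphi(S/\sigma_m)$ over the $B$ simulated errors that define $\widehat\sigma_m$. Since $0\le\varphi\le4y^2$, Hoeffding's inequality shows that $\bar\varphi$ deviates from its conditional mean by more than $z$ with probability at most $2\exp(-z^2\sqrt B/8)$. The difference $\widehat\sigma_m^2/\sigma_m^2-\bar\varphi$ is nonnegative, and its conditional mean is $o(1)$ on $\mathcal G$. This proves (c), and also

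$$P(\widehat\sigma_m<\sigma_m/2)=O(1/B).\tag{19}$$

**Step 7: coverage.** Condition on $(\mathcal P,\widehat\sigma_m)$, with $\widehat\sigma_m\ge\sigma_m/2$. The $\widetilde S_i$ are then independent, with a common continuous distribution function $F^*$. The variable $\widetilde\mu_m-\mu$ is independent of them and has a continuous distribution function $F$.

For $x\in\mathbb R$, apply (9) to $\varphi(z)=\Phi\big(B(x-\sigma_mz)/\widehat\sigma_m\big)$, whose $i$th derivative is $O(B^i)$. This gives

$$\sup_x|F(x)-F^*(x)|\le C\big(B^{-1}+B^3q^{-3s/2}\Lambda\big).\tag{20}$$

By (18), the right side has mean $O(1/B)$.

The conditional coverage of (10) is the conditional mean of $F(\widetilde S_{(B+1-i_\gamma)})-F(\widetilde S_{(i_\gamma)})$. With $F^*$ in place of $F$, these are uniform order statistics, and the mean is $(B+1-2i_\gamma)/(B+1)=\gamma+O(1/B)$. Together with (19) and (20), this proves (b).

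Finally, the empirical distribution function of the $\widetilde S_i$ is uniformly within $O_P(B^{-1/2})$ of $F^*$, and hence within $o_P(1)$ of $F$. The function $F$ describes $\widehat\mu_m-\mu$ plus independent normal noise with standard deviation $\widehat\sigma_m/B=o_P(\sigma_m)$. This proves the claim on the Lévy distance. By Chebyshev's inequality, the quantiles of $(\widehat\mu_m-\mu)/\sigma_m$ at fixed levels are bounded, so the width is $O_P(\sigma_m)$. ∎

### A.4 Proof of Theorem 3

Theorem 2 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (iii) holds although $\alpha\ge\kappa+1-1/p$. Write $\mathcal H=\mathcal H(p,\kappa,\alpha)$. We construct an integrand in $\mathcal H$ on which the procedure undercovers. All functions below depend only on $x_1$, and we write $Q_l$ for $Q_{(l,0,\dots,0)}$.

**A family of integrands.** Let $\chi$ be a nonzero function on the $b$ digits with mean zero, and put

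$$h_0(x)=\sum_{l\ge1}l^{-2}b^{-(\alpha-1/2)l}\,\chi(l\text{th digit of }x_1).$$

Since $\kappa<\alpha-1/2$, Lemma 1 gives $h_0\in\mathcal H$ and $\sigma_m(h_0)\le Cm^{-\alpha}\ell^{-2}$.

Given levels $l_i\ge2^i$ and elementary intervals $J_i\subseteq[b^{-i-1},b^{-i})$ of length $b^{-l_i}$, define the spikes

$$\nu_i(x)=l_i^{-1}b^{(1-\alpha)l_i}\,1\{x_1\in J_i\},\qquad i\ge1.$$

Their supports are disjoint, and

$$\int\nu_i=l_i^{-1}b^{-\alpha l_i},\qquad\|\nu_i\|_p\le l_i^{-1}b^{-\kappa l_i},\qquad\|\nu_i\|_2=l_i^{-1}b^{-(\alpha-1/2)l_i}.$$

Let $\nu$ be any finite or infinite sum of these spikes. Then $\nu\in L^p$. Since $Q_l\nu_i=0$ for $l>l_i$, we have $\|Q_l\nu\|_p\le2b^{-\kappa l}$ and $\|Q_l\nu\|_2\le2b^{-(\alpha-1/2)l}$. For $l\ge2$, $Q_l\nu$ vanishes on $\{x_1\ge1/b\}$, so $\|Q_l(h_0+\nu)\|_2\ge\|Q_lh_0\|_2/2$. By (4), $h_0+\nu\in\mathcal H$.

Put $h_i=h_0+\nu_1+\dots+\nu_i$. For all large $m$, the net integrates these finitely many spikes exactly, so $\sigma_m(h_i)=\sigma_m(h_0)$.

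**Choice of the spikes.** Fix $0<\varepsilon<\gamma-1/2$. We choose $m_1<m_2<\cdots$ and the spikes inductively. *Run $i$* means the procedure applied to $h_{i-1}$ with parameter $m_i$. We arrange two properties.

- (P1) With probability at least $\gamma-\varepsilon$, run $i$ returns an interval that contains $\int h_{i-1}$ and is shorter than $\int\nu_i$.
- (P2) Each of the runs $1,\dots,i$ evaluates its integrand at a point with $x_1\in J_i$ with probability at most $\varepsilon2^{-i}$.

Suppose that stage $i-1$ is complete. On $h_{i-1}$, the expected cost is at most $C_im$ for large $m$. Choose a positive integer $d_i$ with $C_ib^{i+1-d_i}\le\varepsilon2^{-i-1}$. Take $m_i=b^\ell$ and $l_i=\ell+d_i$, with $\ell$ large.

As $\ell\to\infty$, the integral $\int\nu_i$ is of order $m_i^{-\alpha}\ell^{-1}$, while the width is $O_P(m_i^{-\alpha}\ell^{-2})$. So (P1) holds for large $\ell$.

There are at least $b^{l_i-i-1}$ disjoint candidates for $J_i$. Averaged over them, the probability that run $i$ hits $J_i$ is at most $C_ib^{i+1-d_i}$. For each earlier run, the corresponding average tends to $0$ as $\ell\to\infty$. For large $\ell$, some candidate therefore makes the sum of the $i$ probabilities at most $\varepsilon2^{-i}$. This gives (P2).

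**Contradiction.** Let $h=h_0+\sum_{i\ge1}\nu_i\in\mathcal H$. Apply the procedure to $h$ with parameter $m_i$, using the random inputs of run $i$. The two executions coincide unless run $i$ hits some $J_{i'}$ with $i'\ge i$. By (P2), this has probability at most $\varepsilon$.

Since $\int h\ge\int h_{i-1}+\int\nu_i$, an interval as in (P1) misses $\int h$. The coverage for $h$ at every $m_i$ is therefore at most $1-\gamma+2\varepsilon<\gamma$. This contradicts (iii). ∎

### A.5 Proofs of the Corollaries and Proposition 1

*Proof of Corollary 1.* The bound $\|Q_ah\|_p\le2^s\|h\|_p$ gives (2) with $\kappa=0$. ∎

*Proof of Corollary 2.* By (1), $\|Q_ah\|_\infty\le\|R_ah\|_\infty\le Cb^{-|a|}$. This is (2) with $p=\infty$ and $\kappa=1$, and it gives $T(l)\le Cl^{s}b^{-2l}$.

For the lower bound, choose $j$ with $\partial h/\partial x_j\not\equiv0$. Some Haar projection $Q'$ in the other variables has $Q'(\partial h/\partial x_j)\not\equiv0$. On some box, $Q'h$ is then a function of $x_j$ alone, with derivative bounded away from zero. So $\|(A_{j,l}-A_{j,l-1})Q'h\|_2\ge b^{-l}/C$ for large $l$, which gives $T(l)\ge b^{-2l}/C$. By (4), $\alpha_*=3/2<2=\kappa+1-1/p$. ∎

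*Proof of Corollary 3.* Put $i=\lfloor l/s\rfloor$ and $\lambda=b^{-i}$. The tail $T(l)$ is at most the squared $L^2$ distance from $h$ to its averages over the elementary cubes of side $\lambda$. The cubes meeting $\{g=0\}$ have total volume $O(\lambda)$, and on the others $h$ oscillates by $O(\lambda)$. Hence $T(l)\le C\lambda$.

For the lower bound, take $a=(i+1,\dots,i+1)$. By (1), $T(l)\ge\|R_ah\|_2^2\ge4^{-s}\,\mathbb E[D_a^2]$. Here $D_a=\Delta_{[s]}h(x,y)$, and $y$ is uniform on the elementary cube of side $\lambda$ that contains $x$. After reflecting coordinates, we may assume that all $\partial g/\partial x_j\ge c_0$ and $|f_1|\ge c_0$ near the given zero, for some $c_0>0$. Fix a small closed cube centered at that zero, in the interior of this neighborhood.

For $0<\beta<1/2$ and small $\lambda$, consider the layer of points of the fixed cube with $-c_0\beta\lambda<g<0$. Its volume is at least $\beta\lambda/C$. Since $s\ge2$, each section at a fixed $x_j$ has $(s-1)$-dimensional volume at most $C\beta\lambda$. These constants do not depend on $\beta$.

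Remove the points for which some $x_j$ is within $2\beta\lambda$ of the next larger multiple of $\lambda$. This removes volume at most $C\beta^2\lambda$. For a small fixed $\beta$, at least half of the layer remains.

For $x$ in the remainder, we have $y_j\ge x_j+\beta\lambda$ for all $j$ with probability at least $\beta^s$. On this event, $x$ is the only one of the $2^s$ points $x_v{:}y_{-v}$ at which $g<0$, so $D_a=f_1(x)+O(\lambda)$. Hence $\mathbb E[D_a^2]\ge\lambda/C$.

Thus $T(l)$ has exact order $b^{-l/s}$, and $\alpha_*=1/2+1/(2s)<1$. Since $h$ is bounded, Corollary 1 applies. ∎

*Proof of Corollary 4.* Write $z=\Phi^{-1}(x)$. The growth condition follows from $e^{|\lambda_jz|}\le C_\beta d(x)^{-\beta}$ and $\mathrm dz/\mathrm dx\le C/d(x)$. The first bound in (17) uses only that condition, and it gives $T(l)\le b^{-l+o(l)}$.

By symmetry, assume $\lambda_1>0$. The integral of $h$ over the other variables is a positive multiple of $e^{\lambda_1z}$, with $z=\Phi^{-1}(x_1)$. For $z\ge1$ we have $\mathrm dz/\mathrm dx_1\ge1/(2z(1-x_1))$. So the derivative of this integral is at least $1/(1-x_1)$ near $x_1=1$. For large $l$, its averages over the last two elementary intervals of length $b^{-l}$ therefore differ by at least $1/2$. Hence $T(l)\ge b^{-l}/C$, and $\alpha_*=1$. ∎

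*Proof of Proposition 1.* The sequence is a digital $(0,2)$-sequence in base $2$. The $i$th term of $h$ is $Q_{(i,i)}h$, and all other components vanish. So (2) holds with $p=\infty$, and (4) gives $\alpha_*=\kappa+1/2<\kappa+1$.

Index the digit flips by the unscrambled preceding digits. The estimate of the $i$th term of $h$ then depends only on the flips of digit $i$, so the estimates of different terms are independent.

Let $\ell=2i-1$. The terms before the $i$th are integrated exactly, and those after it have $\Gamma_a=1$. Each elementary square $J\times J'$ of side $2^{-(i-1)}$ holds two unscrambled points. By the net property, they differ in the $i$th digit of both coordinates, so $\phi_i(x_1)\phi_i(x_2)$ has the same value at both.

The sum of the two $i$th digits modulo $2$ is a linear function on the digital net, and it is constant on each square. It is therefore a linear function of the digits of $J$ and $J'$. So the common value factors as $\chi(J)\chi'(J')$, with signs $\chi$ and $\chi'$. The estimate of the $i$th term is

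$$4^{-\kappa i}\,\frac2m\Big(\sum_J\chi(J)\epsilon_J\Big)\Big(\sum_{J'}\chi'(J')\epsilon'_{J'}\Big),$$

where the $\epsilon_J$ and $\epsilon'_{J'}$ are independent random signs.

After standardization, this converges to a product of two independent standard normals. Its variance is $2\cdot16^{-\kappa i}/m$, which is the fixed fraction $2/\big(2+(16^\kappa-1)^{-1}\big)$ of $\sigma_m^2$. Every subsequential limit of the standardized error therefore has an independent summand that is not normal. By Cramér's decomposition theorem, the limit is not normal. ∎
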